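# How far can a bounded claim move the optimal portfolio?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor whose utility function is finite on the real line and has reasonable asymptotic elasticity sells a bounded claim. The utility based hedge is the resulting change in the optimal gains process. We classify all such utility functions by the worst-case tail of this hedge under the investor's dual optimal measure, the worst case being taken over markets and over claims of a given size. The answer depends on the lower and upper long-range averages $\alpha\le\beta$ of absolute risk aversion. For continuous prices the tail index is $\beta/(\beta-\alpha)$ if $0<\alpha<\beta<\infty$, it is $1$ if $\alpha>0$ and $\beta=\infty$, and it is infinite if $0<\alpha=\beta<\infty$. If $\alpha=0$ there is no decay at all. When locally bounded jumps are allowed, the index is $1$ if $0<\alpha\le\beta<\infty$, and otherwise there is no decay. For continuous prices and risk aversion bounded above and away from zero, we also obtain a market-independent Lipschitz estimate with the best possible exponent.

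## 1. Introduction and statement of results

Owen [12] solved the problem of maximizing expected utility for an investor who may end in debt and who is short a bounded claim $B$. Following Schachermayer [14], he reaches the optimal portfolio by imposing a credit limit and letting it recede. The claim looks harmless in this theory. It requires no extra hypothesis, and it affects the value function no more than a change of $\|B\|_\infty$ in the initial capital. We ask whether its effect on the optimal *portfolio* is limited as well. How much additional credit can a bounded claim consume?

In a complete market, a claim sold at its replication price changes the optimal gains by at most $2\|B\|_\infty$. For exponential utility and a continuous filtration, Mania and Schweizer [10] proved that the change is bounded in BMO under the minimal entropy measure, so it has exponential tails. Becherer [3] treats exponential utility in filtrations with jumps. Xing [17] allows marginal utilities comparable to an exponential. He proves stability of the terminal wealth in $L^1$ and, for continuous prices, of the strategy in $\mathcal H^q$ for $q<1$. For general utilities on the half-line, there are stability results in probability [8] and first-order expansions of the hedge for small claims [9]. We know of no earlier result on the sharp integrability of the hedge for general utility.

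Let $U:\mathbb R\to\mathbb R$ be strictly concave and continuously differentiable, with $U'(-\infty)=\infty$ and $U'(\infty)=0$. As in [12], we normalize $U(0)>0$ and assume reasonable asymptotic elasticity:
$$\liminf_{w\to-\infty}\frac{wU'(w)}{U(w)}>1,\qquad \limsup_{w\to\infty}\frac{wU'(w)}{U(w)}<1.$$
Write $V$ for the conjugate of $U$.

A *market* is a locally bounded $\mathbb R^d$-valued semimartingale $S$ on a space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},\mathbb P)$ satisfying the usual conditions, with $\mathcal F_0$ trivial. We require an equivalent local martingale measure $\mathbb Q$ of finite entropy, meaning $\mathbb E[V(d\mathbb Q/d\mathbb P)]<\infty$. The market is *continuous* if $S$ is continuous, whatever the filtration. A *gains process* is a stochastic integral $H\cdot S$.

Fix an initial capital $x$. We use the following result ([12], Theorem 1.1; [13], Theorems 1.8 and 4.4; see [15] for $B=0$). For every bounded claim $B$ there are a gains process $X^B$, a constant $y^B>0$ and an equivalent local martingale measure $\mathbb Q^B$ of finite entropy such that
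$$U'(W^B)=y^B\frac{d\mathbb Q^B}{d\mathbb P},\qquad W^B:=x+X^B_T-B.\tag{1}$$
The process $X^B$ is a $\mathbb Q^B$-martingale and a supermartingale under every local martingale measure of finite entropy. It maximizes $\mathbb E[U(x+X_T-B)]$ among gains processes $X$ with this supermartingale property, a class which contains all bounded gains processes.

Any premium received is included in $B$. The hedge is $X^B-X^0$, and its loss is $L:=X^0-X^B$. Fix $b>0$ and put
$$\Psi(\lambda):=\sup\ \mathbb Q^B\Big[\sup_{t\le T}L_t\ge\lambda\Big],$$
where the outer supremum is over all markets and all claims with $\|B\|_\infty\le b$. Define $\Psi_c$ in the same way over continuous markets. These are the largest marginal prices that the investor could attach to the event that the hedge exhausts a credit line $\lambda$.

Let $\phi:=-\log U'$. When $U$ is twice differentiable, $\phi'$ is the absolute risk aversion. Set
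$$\alpha:=\lim_{h\to\infty}\inf_w\frac{\phi(w+h)-\phi(w)}h,\qquad
\beta:=\lim_{h\to\infty}\sup_w\frac{\phi(w+h)-\phi(w)}h.\tag{2}$$
By super- and subadditivity these limits exist in $[0,\infty]$. The first is also the supremum over $h>0$, and the second is the infimum. If risk aversion has limits at $\pm\infty$, then $\alpha$ and $\beta$ are the smaller and the larger limit.

Below, $\asymp$ means that the ratio of the two sides is bounded above and away from zero for $\lambda\ge1$. Constants may depend on $U$, $x$ and $b$ unless we say otherwise.

**THEOREM 1.1.** *For continuous markets the following hold.*

(i) *If $\alpha=0$, then $\Psi_c(\lambda)=1$ for every $\lambda$.*

(ii) *If $\alpha>0$ and $\beta=\infty$, then $\Psi_c(\lambda)\asymp1/\lambda$.*

(iii) *If $0<\alpha<\beta<\infty$, put $p:=\beta/(\beta-\alpha)$. Then, for every $q<p$,*
$$C^{-1}\lambda^{-p}\le\Psi_c(\lambda)\le C_q\lambda^{-q},\qquad\lambda\ge1.$$

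(iv) *If $0<\alpha=\beta<\infty$, then $\Psi_c$ decays faster than every power. Moreover, $\limsup_{\lambda\to\infty}\lambda^{-1}\log\Psi_c(\lambda)<0$ if and only if $\phi(w)-\alpha w$ is bounded.*

Pointwise bounds on risk aversion give an endpoint estimate which is homogeneous in the claim.

**THEOREM 1.2.** *Suppose that $U$ is twice differentiable and $a\le-U''/U'\le A$, where $0<a<A<\infty$. In every continuous market, for all bounded claims $B,B'$ and all $\lambda>0$,*
$$\mathbb Q^B\Big[\sup_{t\le T}|X^{B'}_t-X^B_t|>\lambda\Big]\le C\Big(\frac{\|B-B'\|_\infty}{\lambda}\Big)^{A/(A-a)},$$
*where $C$ depends only on $A/a$.*

The critical exponent already occurs in a single market, and it can be seen under $\mathbb P$.

**THEOREM 1.3.** *Let $U(w)=c_0-\sum_{i=1}^nc_ie^{-\gamma_iw}$, with all $c_i,\gamma_i>0$ and $\alpha=\min\gamma_i<\max\gamma_i=\beta$. Put $p=\beta/(\beta-\alpha)$. For all $x$ and $b>0$ there are a continuous market, driven by one Brownian motion, and a claim with $\|B\|_\infty\le b$ and indifference price zero, such that*
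$$\mathbb E_{\mathbb Q^B}[(L_T^+)^p]=\infty,\qquad \mathbb E_{\mathbb P}[(L_T^+)^q]=\infty\quad\text{for all }q>p.$$
*Under both measures, $\sup_t|L_t|$ has finite moments of all orders $0<q<p$.*

Jumps lead to a different classification.

**THEOREM 1.4.** *If $0<\alpha\le\beta<\infty$, then $\mathbb E_{\mathbb Q^B}[\sup_t|L_t|]$ is bounded uniformly over all markets and all claims with $\|B\|_\infty\le b$, and $\Psi(\lambda)\asymp1/\lambda$. In every other case $\Psi\equiv1$.*

**REMARKS 1.5.** (i) We have $\alpha=0$ whenever $U$ is unbounded above or $U'$ grows subexponentially at $-\infty$. For such an investor, the hedge of an arbitrarily small claim can lose any prescribed amount with $\mathbb Q^B$-probability close to one. For $U(w)=3-e^{-w}-e^{-2w}$, the hedge can have infinite variance under $\mathbb Q^B$.

(ii) The upper bounds are proved for $\sup_t|L_t|$ and the lower bounds for $L_T$. The lower bounds use markets on which no common bound for the market price of risk is imposed.

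(iii) By the Burkholder–Davis–Gundy inequality, Theorem 1.2 bounds $X^{B'}-X^B$ in $\mathcal H^q(\mathbb Q^B)$ by a multiple of $\|B-B'\|_\infty$ for every $q<A/(A-a)$. Theorem 1.3 shows that this range cannot be enlarged.

(iv) No uniform tail bound is possible under $\mathbb P$, even for exponential utility with risk aversion $\gamma$. Section 3 provides markets in which $L$ is bounded and $L_T>\lambda$ with positive probability. Reweighting $\mathbb P$ by $e^{n\gamma L_T}$ adds $nL$ to both optimizers. It leaves the hedge unchanged and concentrates $\mathbb P$ on $\{L_T>\lambda\}$ as $n\to\infty$.

(v) The exponent has the following explanation. The ratio $e^{-r}$ of the two marginal utility processes is a positive martingale, so $r$ rarely falls far. For large $r$, the loss lies roughly between $r/\beta$ and $r/\alpha$. It therefore resembles a martingale which cannot fall below the fraction $\alpha/\beta$ of its maximum, as in Azéma and Yor [2].

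Several tools come from outside finance. Products of positive parts are standard test functions for separate convexity [16], and our upper bound uses a self-improvement argument of the kind introduced by Gehring [7]. Our examples adapt Burkholder's zigzag martingales [5] and the staircase laminates of Faraco [6]; see also [1, 4].

## 2. Reduction to a pair of martingales

We first compare two optimizers. Consider the condition
$$a(h-c)\le\phi(w+h)-\phi(w)\le A(h+c)\qquad(w\in\mathbb R,\ h>0),\tag{3}$$
where $0<a<\infty$, $a\le A\le\infty$ and $c\ge0$. By (2), it holds for some $c$ whenever $a<\alpha$ and either $A>\beta$ or $A=\infty$.

Given bounded claims $B,B'$, write $\mathbb Q=\mathbb Q^B$ and $\mathbb Q'=\mathbb Q^{B'}$, and set
$$L=X^{B'}-X^B,\qquad R_t=e^{-r_t}=\mathbb E_{\mathbb Q}\Big[\frac{U'(W^{B'})}{U'(W^B)}\,\Big|\,\mathcal F_t\Big].$$
For $B'=0$ this is the loss defined above. By (1), $R/R_0$ is the density process of $\mathbb Q'$ with respect to $\mathbb Q$. The process $L$ is a $\mathbb Q$-supermartingale with $L_0=0$. Exchanging the claims replaces $(\mathbb Q,L,r)$ by $(\mathbb Q',-L,-r)$.

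If $S$ is continuous, then $L$ is a continuous local martingale under both measures, so $[L,R]=0$. By the Meyer–Itô formula, $f(L)$ and $g(R)$ then have zero covariation for all convex $f,g$. Integration by parts shows that
$$f(L)g(R)\text{ is a local }\mathbb Q\text{-submartingale for convex }f,g\ge0.\tag{4}$$

Under (3), put $m:=\|B-B'\|_\infty+c$ and
$$f_-(r):=\frac{r^+}A-\frac{r^-}a-m,\qquad f_+(r):=\frac{r^+}a-\frac{r^-}A+m.$$
These functions are nondecreasing and $1/a$-Lipschitz.

**LEMMA 2.1.** *Assume (3). If $S$ is continuous, then almost surely*
$$f_-(r_t)\le L_t\le f_+(r_t),\qquad0\le t\le T.\tag{5}$$
*In any market, (5) holds with $m$ replaced by $m+(\log2)/a$.*

PROOF. We have $r_T=\phi(W^{B'})-\phi(W^B)$ and $W^{B'}-W^B=L_T-(B'-B)$. Hence (3) gives (5) at $t=T$. By symmetry it is enough to propagate the lower bound.

Let $S$ be continuous and let $s$ be rational. By (4), the process
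$$(e^{-s}-R)^+(f_-(s)-L)^+$$
is a nonnegative local submartingale, and it vanishes at $T$. It is of class (D), because $L_t^-\le\mathbb E_{\mathbb Q}[L_T^-|\mathcal F_t]$. It therefore vanishes identically. Thus $r_t>s$ implies $L_t\ge f_-(s)$, which proves the lower bound.

In a general market, use the convex function
$$\chi(\rho)=-\frac{\log \rho}A-\Big(\frac1a-\frac1A\Big)\log(1+\rho).$$
It satisfies $f_-(r)-(\log2)/a\le\chi(e^{-r})-m\le f_-(r)$. Jensen's inequality gives
$$L_t\ge\mathbb E_{\mathbb Q}[L_T|\mathcal F_t]\ge\chi(R_t)-m.\qquad\square$$

In the opposite direction, we shall build markets from pairs of martingales. The next lemma identifies their optimizers.

**LEMMA 2.2.** *Let $S$ be locally bounded, with an equivalent local martingale measure $\mathbb Q$, and let $B$ be bounded. Let $X$ be a gains process which is a $\mathbb Q$-martingale, and put $W=x+X_T-B$. Suppose that $U'(W)=y\,d\mathbb Q/d\mathbb P$. Suppose also that $U(W)$ is the $L^1(\mathbb P)$-limit of $U(x+X^n_T-B)$ for some bounded gains processes $X^n$. Then $S$ is a market, $X^B=X$ and $\mathbb Q^B=\mathbb Q$.*

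PROOF. The variable $V(U'(W))=U(W)-WU'(W)$ is integrable. By reasonable asymptotic elasticity, $\mathbb Q$ has finite entropy ([14], Corollary 4.2). Hence $\mathbb E_{\mathbb Q}[W^B-W]\le0$, and strict concavity gives $\mathbb E[U(W^B)]<\mathbb E[U(W)]$ unless $W^B=W$. The approximation excludes the strict inequality. So $W^B=W$, and $\mathbb Q^B=\mathbb Q$ by (1). Finally, $X$ and $X^B$ are $\mathbb Q$-martingales with the same terminal value. $\square$

The function $\phi$ is an increasing homeomorphism of $\mathbb R$. Define
$$k_r(w):=w-\phi^{-1}(\phi(w)-r).$$
This is the fall in wealth which multiplies marginal utility by $e^r$. It is continuous in $(r,w)$ and has the sign of $r$. Let $J(r)$ be the closure of the range of $k_r$. It is an interval, and $J(-r)=-J(r)$.

If $\alpha>0$, then $J(r)$ is bounded by (3). For $r>0$ we also have
$$\inf J(r)\le r/\beta,\qquad\sup J(r)\ge r/\alpha,\tag{6}$$
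with $r/0=\infty$ and $r/\infty=0$. Indeed, if $k_r\le h$ everywhere, then $\phi$ increases by at least $r$ on every interval of length $h$, so $\alpha\ge r/h$. Similarly, $k_r\ge h>0$ everywhere implies $\beta\le r/h$.

Call a point $(g,r)$ *terminal* if one of the following holds:

- (T1) $|g-k_r(x)|<b$;
- (T2) $\alpha>0$ and $\operatorname{dist}(g,J(r))<b$;
- (T3) $\alpha=0$, $gr>0$ and $|g|\ge|k_r(x)|$.

**LEMMA 2.3.** *If $(g,r)$ is terminal and $\varepsilon>0$, there is a random pair $(W,\Gamma)$, taking at most two values, such that*
$$\mathbb E[W]=x,\qquad\mathbb E[\Gamma]=g,\qquad|\Gamma-k_r(W)|\le b,$$
*and $|\Gamma-g|\le\varepsilon$ with probability at least $1-\varepsilon$.*

PROOF. In case (T1), take $(W,\Gamma)=(x,g)$. Otherwise choose $w\ne x$ with $|g-k_r(w)|<b$. In case (T3), (6) allows us to choose it with $k_r(w)=g$. Suppose that $w>x$; the other case is analogous.

Assume first that $k_r$ is bounded on $(-\infty,x]$. Let $W=w$ with probability $1-\eta$, and let its other value $w_\eta<x$ be determined by $\mathbb E[W]=x$. On $\{W=w_\eta\}$ set $\Gamma=k_r(w_\eta)$. On $\{W=w\}$ give $\Gamma$ the value which makes its mean $g$. This value tends to $g$ as $\eta\to0$, so a small $\eta$ suffices.

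If $k_r$ is unbounded on $(-\infty,x]$, we are in case (T3), and $k_r(w')=g$ for some $w'\le x$. Take $\Gamma=g$ and $W\in\{w',w\}$ with mean $x$. $\square$

A *scheme* is a finitely valued martingale $(G_j,R_j)_{0\le j\le n}$ with the following properties:

- the starting point is deterministic, with $G_0=0$;
- $R>0$, and $GR$ is also a martingale;
- every value of $(G_n,-\log R_n)$ is terminal.

It is *alternating* if only $R$ moves at odd steps (*nights*) and only $G$ moves at even steps (*days*). In that case $GR$ is automatically a martingale.

**LEMMA 2.4.** *For every scheme, $\Psi(\lambda)\ge\Pr[G_n>\lambda]$. For every alternating scheme, $\Psi_c(\lambda)\ge\Pr[G_n>\lambda]$.*

PROOF. Write $r=-\log R_n$, and call the underlying probability $\mu$. Append a last day on which $(W,\Gamma)$ is drawn according to Lemma 2.3, given $(G_n,r)$. Let $X$ and $G$ denote the $\mu$-martingales with terminal values $W-x$ and $\Gamma$. Put $d\mu'=(R_n/R_0)\,d\mu$.

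For a general scheme, take the finite discrete-time model with $S=(X,G)$, viewed as a piecewise constant process. Since $X$ moves only at the last step, when $R$ is constant, both $\mu$ and $\mu'$ are martingale measures.

For an alternating scheme, take a $\mu$-Brownian motion $\zeta$ with its augmented filtration. Put $T_j=T(1-2^{-j})$, and draw step $j$ from the increment of $\zeta$ over $(T_{j-1},T_j]$. Let
$$S_t=\int_0^t\mathbf 1_{\mathrm{day}}(s)\,d\zeta_s.$$
The martingales $X$ and $G$ are constant at night, so they are gains processes by Itô's representation theorem. The density process of $\mu'$ is constant by day, so $\mu'$ is again a martingale measure.

In either case define
$$B=k_r(W)-\Gamma,\qquad\widetilde W=W-k_r(W),\qquad\frac{d\mathbb P}{d\mu}=\frac y{U'(\widetilde W)},\tag{7}$$
where $y$ normalizes $\mathbb P$. Then $\|B\|_\infty\le b$, and
$$\widetilde W=x+X_T-G_T-B,\qquad U'(W)=R_nU'(\widetilde W).$$
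The processes $X$ and $G$ are bounded. Lemma 2.2, applied with $\mu$ and with $\mu'$, gives $X^B=X-G$, $\mathbb Q^B=\mu$ and $X^0=X$. Hence $L_T=\Gamma$. Now let $\varepsilon\to0$. $\square$

We describe alternating schemes by *moves* in the $(g,r)$-plane. In a move, one coordinate jumps either to a *target* or to an *exit* on the opposite side of the current position. At an exit, which must be terminal, the scheme stops. Idle steps are inserted as needed.

The martingale property determines the probabilities. A day move from $g$ to $g'$ with exit $d$ reaches its target with probability $(g-d)/(g'-d)$. A night move from $r$ to $r'>r$ with exit $s<r$ reaches its target with probability
$$\frac{e^{-s}-e^{-r}}{e^{-s}-e^{-r'}}\ge1-e^{s-r}.\tag{8}$$

When $0<\alpha\le\beta<\infty$, (6) and (T2) show that every point of
$$\mathcal O:=\{(g,r):|g-r/\gamma|<b\text{ for some }\gamma\in[\alpha,\beta]\}$$
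is terminal. This set is open and connected, so any of its points can be joined to $(0,0)$ by a finite polygon in $\mathcal O$ with sides parallel to the axes. Make each side a move, with its exit just behind its starting point. It follows that every point of $\mathcal O$ can be reached from $(0,0)$ with positive probability.

## 3. Proofs

The upper bounds come from Lemma 3.1, and the critical exponent is attained through Lemma 3.2. In the first lemma we use the notation of Lemma 2.1 and write $L^*=\sup_t|L_t|$.

**LEMMA 3.1.** *Assume (3), with $m>0$.*

(i) *Let $S$ be continuous and $K:=A/a<\infty$. Put*
$$\theta(t)=\Big(1+\frac{(K-1)t}2\Big)^{-1/(K-1)},$$
*interpreted as $e^{-t/2}$ when $K=1$. Then*
$$\mathbb Q\big[L^*>4K(1+K)m\,t\big]\le16\,\theta(t)/t,\qquad t\ge4.$$

(ii) *If $S$ is continuous and $A=\infty$, then $\mathbb Q[L^*\ge\lambda]\le(4m+2/a)/\lambda$ for $\lambda>m$.*

(iii) *If $A<\infty$, then in every market $\mathbb E_{\mathbb Q}[L^*]$ is bounded by a constant depending only on $a$, $A$ and $m$.*

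**LEMMA 3.2.** *Let $0<\alpha<\beta<\infty$ and $p=\beta/(\beta-\alpha)$. Let $s_n=\alpha n+O(1)$ be strictly increasing, and write $n'=n+\lceil\sqrt n\rceil$ and $h_n=s_{n'}$. Let $d_n=h_n/\beta+O(1)$. Suppose that all the points $(n,s_n)$ and $(d_n,h_n)$ are terminal.*

*For each sufficiently large $n_0$ and all $N>n_0$, there is an alternating scheme starting at $(0,0)$ with these properties:*

(i) *It stops at $(N',s_{N'})$ with probability at least $C^{-1}N^{-p}$.*

(ii) *For $n_0<n\le N$, it stops at $(d_n,h_n)$ with probability at least $C^{-1}n^{-p-1}$.*

(iii) *Its other stopping points are either of the form $(n,s_n)$ with $n\ge n_0$, or belong to a fixed finite set.*

*Neither $C$ nor the finite set depends on $N$.*

PROOF OF LEMMA 3.1(i). Expectations are under $\mathbb Q$. At $t=0$, (5) gives $|r_0|\le Am$. Put
$$z=r-r_0,\qquad D=e^{-z},\qquad m_1=(1+K)m,\qquad M=Am_1.$$
The Lipschitz property of $f_\pm$ yields
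$$\frac{z^+}A-\frac{z^-}a-m_1\le L\le\frac{z^+}a-\frac{z^-}A+m_1.\tag{9}$$

Fix $s\ge0$ and let $\ell=s/a+m_1$. By (9), $D>e^{-s}$ implies $L\le\ell$. Consequently
$$N:=(e^{-s}-D)^+(L-\ell)=(e^{-s}-D)(L-\ell)-(D-e^{-s})^+(\ell-L)^+.$$
The first product on the right is a local martingale, and the second is a local submartingale by (4). Moreover $N_0=0$, and $N\ge-(m_1+\ell)$ by (9). Thus $N$ is a supermartingale.

Let $\tau\le T$ be a stopping time and put $Z=z_\tau$. By (9), $Z^+$ is integrable. Write $\omega(v)=(1-e^{-v})^+$. On $\{Z>s\}$ we have $A(L_\tau-\ell)\ge Z-Ks-2M$. Hence $\mathbb E[N_\tau]\le0$ gives
$$\mathbb E[(Z-s)\,\omega(Z-s)]\le\big((K-1)s+2M\big)\,\mathbb E[\omega(Z-s)],\qquad s\ge0.\tag{10}$$

Let $\psi(v)=\int_{-\infty}^v\omega$. This function is convex and satisfies $\psi(v)\le v\omega(v)\le2\psi(v)$. The function $F(s)=\mathbb E[\psi(Z-s)]$ is continuously differentiable, and (10) implies
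$$F(s)\le-\big((K-1)s+2M\big)F'(s).$$
Therefore $F(s)\le F(0)\,\theta(s/M)$.

To bound $F(0)$, use (10) with $s=0$ together with the pointwise inequality
$$2M\omega(Z)\le\tfrac12Z\omega(Z)+2M\omega(4M).$$
We obtain
$$F(0)\le\mathbb E[Z\omega(Z)]\le4M\omega(4M)\le2\psi(4M).$$

Now take $s=Mt$ with $t\ge4$, and let $\tau=\inf\{v:z_v>2s\}\wedge T$. Convexity gives $\psi(4M)/\psi(s)\le4/t$, so
$$\mathbb Q[\sup z>2s]\le F(s)/\psi(s)\le8\theta(t)/t.$$
On $\{\inf z<-2s\}$, the density process $D$ is at least $1$ at the first passage time below $-2s$. Hence, by symmetry,
$$\mathbb Q[\inf z<-2s]\le\mathbb Q'[\inf z<-2s]\le8\theta(t)/t.$$
Finally, if $|z|\le2s$ throughout, then (9) gives $L^*\le2Km_1t+m_1\le4Km_1t$. $\square$

PROOF OF LEMMA 3.1(ii). Here (5) reads $-m-r^-/a\le L\le m+r^+/a$. Let $\sigma=\inf\{t:r_t>0\}$, with $\inf\emptyset=\infty$. By continuity, $L\le m$ on $[0,\sigma\wedge T]$. So $L$ reaches $-\lambda$ on this interval with probability at most $m/\lambda$.

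On $\{\sigma\le T\}$ we have $R_\sigma\le1$. Doob's inequality for $R$ shows that
$$\xi:=\mathbf 1_{\{\sigma\le T\}}\sup_{t\ge\sigma}L_t^-\quad\text{satisfies}\quad\mathbb E_{\mathbb Q}[\xi]\le m+1/a.$$
Thus $L$ reaches $-\lambda$ after $\sigma$ with probability at most $(m+1/a)/\lambda$.

Let $\tau$ be the first time at which $L=\lambda$. It can only occur after $\sigma$. Optional sampling on $\{\sigma\le T\}$ gives
$$\lambda\,\mathbb Q[\tau\le T]-\mathbb E_{\mathbb Q}[\xi]\le\mathbb E_{\mathbb Q}[L_\sigma;\sigma\le T]\le m.$$
Adding the three estimates proves the claim. $\square$

PROOF OF LEMMA 3.1(iii). Put $m'=m+(\log2)/a$. Lemma 2.1 gives $|r_0|\le Am'$ and $|L|\le|r|/a+m'$. By Doob's inequality, $\mathbb E_{\mathbb Q}[\sup r^-]\le Am'+1$. Since $\mathbb E_{\mathbb Q}[L_T]\le0$,
$$\mathbb E_{\mathbb Q}[L_T^+]\le\mathbb E_{\mathbb Q}[L_T^-]\le m'+\frac{Am'+1}a.$$
The inequality $r_T^+\le A(L_T^++m')$ now bounds $\mathbb E_{\mathbb Q}[r_T^+]$.

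If $r$ exceeds a level $s$, then $R\le e^{-s}$ at the first passage time. The conditional probability that $R_T\ge2e^{-s}$ is then at most $1/2$. Hence
$$\mathbb Q[\sup r>s]\le2\,\mathbb Q[r_T>s-\log2].$$
Integrating over $s>0$ bounds $\mathbb E_{\mathbb Q}[\sup r^+]$. $\square$

PROOF OF LEMMA 3.2. Take $n_0$ so large that $(n_0,h_{n_0})\in\mathcal O$ and $d_{n+1}<n$ for all $n\ge n_0$. Reach $(n_0,h_{n_0})$ by a fixed finite sequence of moves. For $n_0\le n<N$, make the following two moves:

- by night, from $(n,h_n)$ to $(n,h_{n+1})$, with exit $(n,s_n)$;
- by day, from there to $(n+1,h_{n+1})$, with exit $(d_{n+1},h_{n+1})$.

By (8), the first exit has probability $O(e^{-\alpha\sqrt n})$. The second has probability
$$\frac1{n+1-d_{n+1}}=\frac pn+O(n^{-3/2}).$$
Every target has positive probability. Multiplying, we find that $(n,h_n)$ is reached with probability bounded above and below by constant multiples of $n^{-p}$. This proves (ii).

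Finish with a day move from $(N,h_N)$ to $(N',h_N)=(N',s_{N'})$, with exit $(d_N,h_N)$. Its target has probability $(N-d_N)/(N'-d_N)$, which is bounded away from zero. This proves (i), and (iii) is immediate. $\square$

PROOF OF THEOREM 1.2. Condition (3) holds with $c=0$, and $\theta(t)/t\le C_Kt^{-A/(A-a)}$. Apply Lemma 3.1(i), enlarging the constant to cover $t<4$. $\square$

PROOF OF THEOREM 1.1(i). We may assume that $\lambda>b$. Choose $\delta>0$ such that $|k_r(x)|<b/2$ for $|r|\le\delta$. By (T1) and (T3), a point with $|r|\le\delta$ is terminal whenever $|g|\le b/2$ or $gr>0$.

Fix $\eta\in(0,1)$ and a small $\epsilon\in(0,\delta)$. Starting from $(0,\epsilon)$, repeat the following cycle $N$ times and then stop.

| Move | Target | Exit |
|---|---|---|
| day | $(-b/2,\ \epsilon)$ | $(2\lambda,\ \epsilon)$ |
| night | $(-b/2,\ -\epsilon)$ | $(-b/2,\ \delta)$ |
| day | $(0,\ -\epsilon)$ | $(-b/(2\eta),\ -\epsilon)$ |
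| night | $(0,\ \epsilon)$ | $(0,\ -\delta)$ |

All the exits are terminal. The first has probability $\pi=b/(4\lambda+b)$, and the third has probability $\eta$. For sufficiently small $\epsilon$, each night exit has probability at most $\eta$. Lemma 2.4 gives
$$\Psi_c(\lambda)\ge1-(1-\pi)^N-3N\eta.$$
Let $\eta\to0$ and then $N\to\infty$. $\square$

PROOF OF THEOREM 1.1(ii). The upper bound is Lemma 3.1(ii). For the lower bound, choose $r>0$ with $k_r(x)=2\lambda$. Start at $(0,r)$ and make one day move to $(2\lambda,r)$, with exit $(-b/2,r)$. The target satisfies (T1). The exit satisfies (T2), because $0\in J(r)$ by (6). Hence $\Psi_c(\lambda)\ge b/(4\lambda+b)$. $\square$

PROOF OF THEOREM 1.1(iii). Choose $a<\alpha$ and $A>\beta$ with $A/(A-a)>q$, and apply Lemma 3.1(i) for the upper bound. For the lower bound, apply Lemmas 3.2 and 2.4 with $s_n=\alpha n$ and $d_n=h_n/\beta$. $\square$

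PROOF OF THEOREM 1.1(iv). In (3) we may take $A/a$ arbitrarily close to $1$, so Lemma 3.1(i) gives decay faster than every power. If $\phi(w)-\alpha w$ is bounded, we may take $a=A=\alpha$, and the decay is exponential.

Suppose that $\phi(w)-\alpha w$ is unbounded. For integers $n\ge0$, write
$$J(n)=[l_n,u_n],\qquad e_n=u_n-l_n,\qquad\kappa=u_1.$$
The identity $k_{r+s}(w)=k_r(w)+k_s(w-k_r(w))$ shows that $(e_n)$ is subadditive. It also shows that the increments of $(l_n)$ and $(u_n)$ lie in $[0,\kappa]$.

The interval $J(n)$ contains $n/\alpha$, $\phi^{-1}(n)-\phi^{-1}(0)$ and $\phi^{-1}(0)-\phi^{-1}(-n)$. If $(e_n)$ were bounded, then $\phi^{-1}(s)-s/\alpha$ would be bounded on $\mathbb Z$, and hence on $\mathbb R$ by monotonicity. So $(e_n)$ is unbounded.

For $M>4\kappa$, the set $E_M=\{n:e_n\le M\}$ contains $0$ and $1$. We claim that it has lower density zero. Otherwise, by Schnirelmann's theorem ([11], Chapter 7), every positive integer would be a sum of boundedly many elements of $E_M$. Subadditivity would then make $(e_n)$ bounded.

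Let $\bar g_n=(l_n+u_n)/2$. We move successively through the points $(\bar g_n,n)$, starting at $(0,0)$.

If $n\notin E_M$, put $j=\lfloor M/(2\kappa)\rfloor$. Since $M<e_n\le n\kappa$, we have $j\le n$. Also $\bar g_n\in J(n-j)$, because $u_{n-j}\ge u_n-M/2$. Move by night to $(\bar g_n,n+1)$, with exit $(\bar g_n,n-j)$. Then move by day to $(\bar g_{n+1},n+1)$, with exit $(l_{n+1},n+1)$. The exit probabilities are at most $e^{-j}$ and $\kappa/(M/2-\kappa)$. For large $M$, we therefore succeed with probability at least $e^{-C/M}$, where $C$ depends only on $\kappa$.

If $n\in E_M$, move by day to $(n/\alpha,n)$, then within $\mathcal O$ to $((n+1)/\alpha,n+1)$, and then by day to $(\bar g_{n+1},n+1)$. The first and last moves have length at most $M+\kappa$. Their exits may be placed $b/2$ behind their starting points. For the middle part, use translates of one fixed sequence of moves; translation does not change the probabilities. We succeed with probability at least $e^{-C_M}$, where $C_M$ is independent of $n$.

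Since $\bar g_N\ge N/(2\alpha)$, Lemma 2.4 gives
$$\log\Psi_c\Big(\frac N{3\alpha}\Big)\ge-\frac{CN}M-C_M\,\#\big(E_M\cap[0,N)\big).$$
Hence $\limsup_{\lambda\to\infty}\lambda^{-1}\log\Psi_c(\lambda)\ge-3\alpha C/M$. Let $M\to\infty$. $\square$

PROOF OF THEOREM 1.3. Here $\alpha\le\phi'\le\beta$. Moreover, $\phi(w)=\alpha w+O(1)$ for $w\ge0$, and $\phi(w)=\beta w+O(1)$ for $w\le0$. Apply Lemma 3.2 with $n_0>x$ and
$$s_n=\phi(n)-\phi(0),\qquad d_n=k_{h_n}(x).$$
Note that $k_{s_n}(n)=n$.

We specify the last day as follows. At $(d_n,h_n)$, take $(W,\Gamma)=(x,d_n)$. At $(n,s_n)$, use the first construction in Lemma 2.3 with $w=n$. With conditional probability at least $1/2$, this gives $\widetilde W=0$ and $\Gamma\ge n-1/2$. On the remaining event, $\widetilde W<W<x$. At the finitely many other exits, fix any choice from Lemma 2.3.

With a constant independent of $N$, we then have
$$\widetilde W\le C,\qquad e^{-r}\le C,\qquad\Gamma\ge-C.\tag{11}$$
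Recall that $\mathbb E_\mu[\Gamma]=0$, $\mathbb E_\mu[W]=x$ and $\widetilde W=W-\Gamma-B$. Together with (11), these bound the $L^1(\mu)$-norms of $\Gamma$, $\widetilde W$ and $W$ uniformly in $N$.

We now mix these schemes in the Brownian model of Lemma 2.4. During the first night, draw an integer $I$ with
$$\mu[I=0]=\pi,\qquad\mu[I=i]=(1-\pi)2^{-i}\quad(i\ge1).$$
On $\{I=i\}$ with $i\ge1$, run the scheme with $N=N_i:=n_0+\lceil\exp(2^i)\rceil$. On $\{I=0\}$, put $W=x$ and $\Gamma=0$, and choose $r$ with $k_r(x)=\sigma b$. The parameters $\pi\in[0,1)$ and $\sigma=\pm1$ will be fixed below.

Define $B$, $\widetilde W$ and $\mathbb P$ by (7), and let $d\mu'$ be proportional to $e^{-r}d\mu$. By (11), the densities $d\mathbb P/d\mu$ and $d\mu'/d\mu$ are bounded. As before, $X$ and $G$ are gains processes. They are martingales under $\mu$ and $\mu'$, since they are so on each branch and their terminal values are integrable.

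Both $U'(W)$ and $U'(\widetilde W)$ are $\mathbb P$-integrable. Since $|U|\le C(1+U')$, so are $U(W)$ and $U(\widetilde W)$. By dominated convergence, the bounded gains processes $\mathbf 1_{\{I\le n\}}X$ and $\mathbf 1_{\{I\le n\}}(X-G)$ supply the approximations required in Lemma 2.2. Therefore $\mathbb Q^B=\mu$ and $L_T=\Gamma$.

The difference between the two optimal expected utilities is
$$y\,\mathbb E_\mu\Big[\frac{U(\widetilde W)-U(W)}{U'(\widetilde W)}\Big]=y\big(\pi\Delta_0+(1-\pi)\Delta_1\big).$$
Here $\Delta_1$ is finite and independent of $\pi$ and $\sigma$, while $\Delta_0$ is nonzero and has sign $-\sigma$. Choose $\sigma$ and $\pi<1$ so that the difference vanishes. The indifference price of $B$ is then zero.

By Lemma 3.2(ii),
$$\mathbb E_\mu[(\Gamma^+)^p]\ge C^{-1}\sum_{i\ge1}2^{-i}\sum_{n_0<n\le N_i}\frac1n=\infty.$$
On $\{\widetilde W=0\}$, the density $d\mathbb P/d\mu$ is a positive constant. Lemma 3.2(i) therefore gives, for $q>p$,
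$$\mathbb E_{\mathbb P}[(\Gamma^+)^q]\ge C^{-1}\sum_{i\ge1}2^{-i}N_i^{q-p}=\infty.$$
Moments of order less than $p$ are finite by Theorem 1.2 and the boundedness of $d\mathbb P/d\mu$. $\square$

PROOF OF THEOREM 1.4. If $0<\alpha\le\beta<\infty$, the upper bounds follow from Lemma 3.1(iii) and Markov's inequality. The case $\alpha=0$ follows from Theorem 1.1(i).

For the remaining assertions we use a one-step scheme. Let $(G_1,R_1)$ take the values
$$(2\lambda,\rho_1),\qquad(b/2,\rho_2),\qquad(-\nu,\rho_3),\qquad(0,1)$$
with probabilities $\pi_1,\dots,\pi_4$, and put $R_0=\mathbb E[R_1]$. Choose $\rho_1<1$ so that $k_{-\log\rho_1}(x)=2\lambda$. The first and fourth points then satisfy (T1). The martingale conditions are
$$2\lambda\pi_1+\tfrac b2\pi_2=\nu\pi_3,\qquad2\lambda\pi_1\rho_1+\tfrac b2\pi_2\rho_2=\nu\pi_3\rho_3.\tag{12}$$

For any $U$, we can solve (12) by taking $\nu=b/2$, $\rho_3=1$ and
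$$\pi_1=\frac\eta{2\lambda},\qquad\pi_2=\frac14,\qquad\pi_3=\frac14+\frac{2\eta}b,\qquad\rho_2=1+\frac{8\eta(1-\rho_1)}b.$$
For a small $\eta>0$, independent of $\lambda\ge1$, we have $\pi_4\ge0$ and all four points satisfy (T1). Lemma 2.4 gives $\Psi(\lambda)\ge\eta/(2\lambda)$.

Finally, let $\alpha>0$ and $\beta=\infty$. Take $\pi_1=1-2\eta$, $\pi_2=\pi_3=\eta$ and $\pi_4=0$. Determine $\nu$ from the first equation in (12), and choose $\rho_3>1$ with $k_{-\log\rho_3}(x)=-\nu$. The second equation then determines $\rho_2>1$. The third point satisfies (T1). The second satisfies (T2), because (6) puts $0$ in every $J(r)$. Hence $\Psi(\lambda)\ge1-2\eta$, and $\eta$ is arbitrary. $\square$

## References

[1] Astala, K., Faraco, D. and Székelyhidi, L., Jr. (2008). Convex integration and the $L^p$ theory of elliptic equations. *Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)* **7** 1–50.

[2] Azéma, J. and Yor, M. (1979). Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII. Lecture Notes in Math.* **721** 90–115.

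[3] Becherer, D. (2006). Bounded solutions to backward SDE's with jumps for utility optimization and indifference hedging. *Ann. Appl. Probab.* **16** 2027–2054.

[4] Boros, N., Székelyhidi, L., Jr. and Volberg, A. (2013). Laminates meet Burkholder functions. *J. Math. Pures Appl.* **100** 687–700.

[5] Burkholder, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* **12** 647–702.

[6] Faraco, D. (2003). Milton's conjecture on the regularity of solutions to isotropic equations. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **20** 889–909.

[7] Gehring, F. W. (1973). The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Math.* **130** 265–277.

[8] Kardaras, C. and Žitković, G. (2011). Stability of the utility maximization problem with random endowment in incomplete markets. *Math. Finance* **21** 313–333.

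[9] Kramkov, D. and Sîrbu, M. (2007). Asymptotic analysis of utility-based hedging strategies for small number of contingent claims. *Stochastic Process. Appl.* **117** 1606–1620.

[10] Mania, M. and Schweizer, M. (2005). Dynamic exponential utility indifference valuation. *Ann. Appl. Probab.* **15** 2113–2143.

[11] Nathanson, M. B. (1996). *Additive Number Theory: The Classical Bases.* Springer, New York.

[12] Owen, M. P. (2002). Utility based optimal hedging in incomplete markets. *Ann. Appl. Probab.* **12** 691–709.

[13] Owen, M. P. and Žitković, G. (2009). Optimal investment with an unbounded random endowment and utility-based pricing. *Math. Finance* **19** 129–159. Theorem numbers refer to arXiv:0706.0478.

[14] Schachermayer, W. (2001). Optimal investment in incomplete markets when wealth may become negative. *Ann. Appl. Probab.* **11** 694–734.

[15] Schachermayer, W. (2003). A super-martingale property of the optimal portfolio process. *Finance Stoch.* **7** 433–456.

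[16] Tartar, L. (1993). Some remarks on separately convex functions. In *Microstructure and Phase Transition. IMA Vol. Math. Appl.* **54** 191–204. Springer, New York.

[17] Xing, H. (2017). Stability of the exponential utility maximization problem with respect to preferences. *Math. Finance* **27** 38–67.
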